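# An Optimal Empirical Bernstein Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far an *empirical Bernstein bound* (EBB) can be tightened. An EBB controls the error of a sample mean using only the sample variance and the width of the support. We prove that, for every sample size $n\ge2$ and every confidence level of at least $17/18$, one may treat the data as if they were binary: match a possibly fractional count $k$ to the sample variance, and use the Clopper–Pearson radius for that count. When $k$ is an integer, no EBB that is nondecreasing in the sample variance gives a smaller radius. Otherwise, none gains more than a factor $\lceil k\rceil/k$. Our radius never exceeds that of Burgess, Chapman and Scott. In large samples at 95% confidence, it is a third smaller than Bennett's radius computed with the true variance. The main step is a sharp beta tail bound for Dirichlet averages.

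**Keywords:** Concentration inequality · Empirical Bernstein bound · Clopper–Pearson limit · Dirichlet average

## 1 Introduction

Many learning and decision procedures need a guarantee on the distance between a sample mean $\hat\mu$ and a population mean $\mu$. Often the only prior knowledge is that the observations lie in some interval of width $D$. An EBB turns this knowledge, together with the sample variance, into a confidence radius that is valid at a finite sample size.

Burgess, Chapman and Scott ([8], BCS in what follows) tightened the EBB of Maurer and Pontil [15] by about a third, and left open how much further such bounds can go. Both constructions join a Chernoff bound for the mean to a separate bound for the variance, and each of these steps loses something.

We answer this question at the confidence levels in common use. Write the variance of the empirical distribution as $D^2p(1-p)$ with $p\le1/2$. We show that, for $\delta\le1/18$, with probability at least $1-\delta$,

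$$\mu-\hat\mu\ \le\ D\,\Big[(1-\delta)\text{-quantile of }\mathrm{Beta}(np+1,\,n-np)\ -\ p\Big].$$

We also prove a lower bound for competing EBBs. It matches this radius exactly when $np$ is an integer, and to within a factor $1+1/(np)$ otherwise. Both statements hold for every $n\ge2$.

Section 2 discusses earlier work and Section 3 collects the tools. Section 4 derives the bound. Section 5 proves its optimality and compares it with other bounds, and Section 6 gives a consequence for bandit algorithms. Section 7 concludes. The longer proofs are in the appendix.

## 2 Related Work

When the variance is known, the inequalities of Bennett [4], Hoeffding [12] and Bentkus [5] compare a bounded variable with a two-valued one. EBBs [1, 15, 8] replace the variance by its sample value. Later work reduced the leading constant using martingales [20], and reached the normal quantile asymptotically using Gaussian approximation [3] or betting [14].

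The strongest general-purpose method for independent data is due to Gaffke [10]; see also [13]. Its confidence limit is a quantile of a randomly weighted average of the whole sample. Vlassis and Thomas [19] recently proved its validity. Ming et al. [16] showed that it is asymptotically efficient although not admissible, and Bissias and Learned-Miller [6] showed that it is optimal for the ordering of samples that it induces. On binary data it reduces to the Clopper–Pearson limit [9].

We use the Vlassis–Thomas theorem as an input, so our limit is never below Gaffke's. Our contribution is to solve the extremal problem that arises when only the sample variance is retained, and to show that the solution is optimal among EBBs. We know of no earlier EBB with such a finite-sample optimality property.

The extremal problem concerns linear combinations of gamma variables. Differentiating their tail probabilities in the coefficients is a technique of Székely and Bakirov [17]. Hallman [11] applied it under a variance constraint and a bound on the coefficients, using fractional shapes as we do. He left as a conjecture the location of the tail region in which his comparison holds. For our problem, a differential identity for the first variation locates such a region explicitly. Our lower bound uses Buehler's classical argument [7].

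## 3 Preliminaries

Throughout, $n\ge2$ and $0<\delta<1$. For a sample $X_1,\dots,X_n$, let

$$\hat\mu=\frac1n\sum_iX_i,\qquad \hat v=\frac1n\sum_i(X_i-\hat\mu)^2,\qquad \hat\sigma^2=\frac n{n-1}\hat v .$$

Given $n$, $D$ and $\delta$, an *EBB* is a Borel function $B$ such that $\mathbb P(\mu-\hat\mu>B(\hat v))\le\delta$ for i.i.d. samples from every law supported in an interval of width $D$. Negating the data shows that it is equivalent to bound $\hat\mu-\mu$.

For $0\le p<1$ we write $q=1-p$ and define

$$u(p)=(1-\delta)\text{-quantile of }\mathrm{Beta}(np+1,nq),\qquad \rho(p)=u(p)-p .$$

The function $u$ is increasing. For integers $0\le k<n$,

$$\mathbb P\big(\mathrm{Beta}(k+1,n-k)>\theta\big)=\mathbb P\big(\mathrm{Bin}(n,\theta)\le k\big),\tag{1}$$

so $u(k/n)$ is the Clopper–Pearson upper limit.

We need three lemmas. The first is quoted from [19]; it is restated as Theorem 2.1 of [16].

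**Lemma 1 (Vlassis–Thomas).** *Let $(W_0,\dots,W_n)\sim\mathrm{Dir}(1,\dots,1)$, and put $K(y)=\mathbb P(\sum_{i=1}^nW_iy_i\le1)$ for $y\in[0,\infty)^n$. If $Y_1,\dots,Y_n$ are independent and nonnegative with means at most one, then $\mathbb P(K(Y)\le\delta)\le\delta$.*

We use it in the following form. Suppose the $X_i\le b$ are independent with common mean $\mu$, and $U$ is a Borel function of the sample. Then

$$\mathbb P\Big(W_0b+\sum_iW_ix_i>U(x)\Big)\le\delta\ \text{ for every possible sample }x\quad\Longrightarrow\quad\mathbb P\big(\mu>U(X)\big)\le\delta.\tag{2}$$

Indeed, if $\mu<b$, take $Y_i=(b-X_i)/(b-\mu)$; then $\mu>U(X)$ implies $K(Y)\le\delta$. If $\mu=b$, every $X_i$ equals $b$ almost surely and $U(X)\ge b$.

Next, let $N=\alpha+\ell$. We say that $u\in(0,1)$ lies in the *tail region* of $\mathrm{Beta}(\alpha,\ell)$ if

$$Z:=Nu-\alpha>0\qquad\text{and}\qquad Z\big(Z-\tfrac13\big)\ge Nu(1-u).\tag{3}$$

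For large parameters, this region starts about one standard deviation above the mean.

**Lemma 2 (Tail Region).** *For real $\alpha,\ell\ge1$, the tail region is an interval $[u_*,1)$, and $\mathbb P(\mathrm{Beta}(\alpha,\ell)>u_*)\ge1/18$.*

The last lemma is the familiar Chernoff bound with a fractional count, and is needed only for comparisons. Let $\mathrm{kl}(p,u)=p\log\frac pu+q\log\frac q{1-u}$.

**Lemma 3 (Fractional Chernoff Bound).** *For $0\le p<u<1$,*

$$\mathbb P\big(\mathrm{Beta}(np+1,nq)>u\big)\le e^{-n\,\mathrm{kl}(p,u)}.$$

Lemmas 2 and 3 are proved in Appendix A.1.

## 4 Derivation and numerical implementation

We first bound the tail of a Dirichlet average in terms of two moments. Combining this with (2) gives the EBB, with no need to spend part of $\delta$ on estimating the variance.

### 4.1 Derivation

The following lemma is the main technical result. Its proof is in Appendix A.2.

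**Lemma 4 (Beta Domination).** *Let $0\le p<1$. Let $m_1,\dots,m_J>0$ sum to $n$, and let $x_1,\dots,x_J\in(-\infty,1]$ satisfy*

$$\sum_jm_jx_j=np,\qquad\sum_jm_jx_j^2\le np .$$

*If $(W_0,\dots,W_J)\sim\mathrm{Dir}(1,m_1,\dots,m_J)$ and $u$ lies in the tail region of $\mathrm{Beta}(np+1,nq)$, then*

$$\mathbb P\Big(W_0+\sum_jW_jx_j>u\Big)\le\mathbb P\big(\mathrm{Beta}(np+1,nq)>u\big).$$

Equality holds when every $x_j$ is $0$ or $1$. The $x_j$ are allowed to be negative, which lets us translate a sample until its mean matches its variance.

**Theorem 5 (Clopper–Pearson EBB).** *Let $\delta\le1/18$. Let $X_1,\dots,X_n$ be independent with common mean $\mu$, taking values in a common interval of width $D$ whose location may be unknown. Define*

$$B^*(v)=D\,\rho\big(p_v\big),\qquad p_v=\frac{1-\sqrt{1-4v/D^2}}2 .$$

*Then*

$$\mathbb P\big(\mu-\hat\mu>B^*(\hat v)\big)\le\delta\qquad\text{and}\qquad\mathbb P\big(\hat\mu-\mu>B^*(\hat v)\big)\le\delta .$$

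*Proof.* The statement is invariant under translation and scaling, so take the interval to be $[0,1]$. Fix a sample and let $p=p_{\hat v}$, so that $\hat v=pq$. Since $X_i^2\le X_i$, we have $pq\le\hat\mu(1-\hat\mu)$, and hence $\hat\mu\ge p$.

Put $x_i=X_i-(\hat\mu-p)$. Then

$$x_i\le1,\qquad\sum_ix_i=np,\qquad\sum_ix_i^2=n(pq+p^2)=np,$$

and

$$W_0+\sum_iW_iX_i\le(\hat\mu-p)+W_0+\sum_iW_ix_i .$$

As $nq\ge n/2\ge1$, Lemma 2 places $u(p)$ in the tail region. By Lemma 4, the right side exceeds $\hat\mu-p+u(p)$ with $W$-probability at most $\delta$. Now (2) gives the first inequality, and negating the data gives the second. ■

If an upper endpoint is known, the same argument works without any lower bound on the data.

**Theorem 6 (Known Endpoint).** *Let $\delta\le1/18$, and let $X_1,\dots,X_n\le b$ be independent with common finite mean $\mu$. Put $H=b-\hat\mu$. Then*

$$\mathbb P\left(\mu-\hat\mu>\frac{\hat v+H^2}{H}\;\rho\Big(\frac{\hat v}{\hat v+H^2}\Big)\right)\le\delta,$$

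*where the radius is read as zero if $H=0$.*

*Proof.* The hypothesis of (2) is trivial for a sample with $H=0$. Otherwise put

$$p=\frac{\hat v}{\hat v+H^2},\qquad h=\frac Hq,\qquad x_i=1-\frac{b-X_i}h\le1 .$$

The $x_i$ have mean $p$ and variance $\hat v/h^2=pq$, so $\sum_ix_i^2=np$. Also

$$nq=\frac{\big(\sum_i(b-X_i)\big)^2}{\sum_i(b-X_i)^2}\ge1 .$$

Lemmas 2 and 4 therefore verify the hypothesis of (2) for $U=b-h(1-u(p))=\hat\mu+h\rho(p)$. ■

For $\delta>1/18$, both theorems remain true, with the same proofs, if $u(p)$ is replaced by $\max\{u(p),u_*\}$. Here $u_*$ is the left end of the tail region of $\mathrm{Beta}(np+1,nq)$.

### 4.2 Numerical Implementation

Evaluating $B^*$ takes one square root and one call to the inverse incomplete beta function. There are no parameters to optimise and no hypotheses to check numerically. For $\delta>1/18$ one also computes $u_*$, which is the larger root of

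$$\big((n+1)u-np-1\big)\big((n+1)u-np-\tfrac43\big)=(n+1)u(1-u).$$

## 5 Comparison to existing bounds

In this section $\delta\le1/18$ and, by scaling, $D=1$. We compare $B^*$ with (i) arbitrary EBBs, (ii) the EBB of BCS, and (iii) Bennett's inequality with the true variance.

First, consider a sample with $j$ entries equal to $h\in(0,1]$ and the rest equal to $0$. On this sample an EBB $B$ reports the upper limit

$$L_B(j,h)=\frac{hj}n+B\Big(h^2\,\frac jn\Big(1-\frac jn\Big)\Big).$$

Call $B$ *ordered* if, for each $h$, this limit is nondecreasing over the integers $0\le j\le n/2$. Every nondecreasing $B$ is ordered, which covers the bounds of [1, 15, 8].

**Theorem 7 (Optimality).**

1. *$B^*$ is an ordered EBB.*
2. *For every ordered EBB $B$ and every sample, with $k=np_{\hat v}$ and $0/0=1$,*
$$B^*(\hat v)\le\frac{\lceil k\rceil}{k}\,B(\hat v).$$
*In particular, when $k$ is an integer, $B^*(\hat v)$ is the minimum of $B(\hat v)$ over all ordered EBBs.*
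3. *If an EBB $B$, ordered or not, satisfies $B\le B^*$ everywhere, then $B(\hat v)=B^*(\hat v)$ whenever $k$ is an integer.*

*Proof.* For part 1, fix $h$ and let $\pi(x)=p_{h^2x(1-x)}$ on $[0,\frac12]$. Then

$$1-2\pi(x)=\sqrt{1-h^2+h^2(1-2x)^2}\ge h(1-2x).$$

So $\pi'(x)=h^2(1-2x)/(1-2\pi(x))$ lies in $[0,h]$ for $x<\frac12$. Hence $(hx-\pi(x))+u(\pi(x))$ is nondecreasing, and at $x=j/n$ it equals $L_{B^*}(j,h)$.

For the other parts, we claim that every EBB satisfies

$$\max_{0\le j\le k'}L_B(j,h)\ge h\,u(k'/n)\qquad\text{for integers }0\le k'\le n/2 .\tag{4}$$

If not, choose $0<\theta<u(k'/n)$ with $h\theta$ above the maximum, and sample from $h\cdot\mathrm{Bernoulli}(\theta)$. The bound then fails whenever at most $k'$ entries equal $h$. By (1) this has probability greater than $\delta$, a contradiction.

Part 3 follows from (4) with $h=1$ and $k'=k$, because $L_B(j,1)\le u(j/n)<u(k/n)$ for $j<k$.

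For part 2, the case $k=0$ is (4) with $h=1$. Otherwise let $p=k/n$, $p'=\lceil k\rceil/n$ and $q'=1-p'$. The sample variance is convex on $[0,1]^n$, so it is largest at a vertex. Thus $k\le\lfloor n/2\rfloor$ and $p\le p'\le\frac12$. Take $h=\sqrt{pq/(p'q')}\le1$. Since $B$ is ordered, (4) gives

$$B(\hat v)\ge h\,\rho(p').$$

Now apply Lemma 4 with parameter $p'$, placing weight $np$ at $1$ and weight $nq$ at $1-q'/q\in[0,1)$. The Dirichlet average is $p'+(q'/q)(\beta-p)$ with $\beta\sim\mathrm{Beta}(np+1,nq)$. Its $(1-\delta)$-quantile is at most $u(p')$, so $(q'/q)\rho(p)\le\rho(p')$. Since $q/q'\le p'/p$,

$$B^*(\hat v)=\rho(p)\le\frac q{q'h}B(\hat v)=\sqrt{\frac{qp'}{q'p}}\,B(\hat v)\le\frac{p'}p\,B(\hat v).\qquad■$$

Second, the rounding factor is not needed against BCS. Their construction is recalled in Appendix A.3, where the following is proved.

**Proposition 8 (Comparison with BCS).** *For every sample, $B^*(\hat v)$ is at most the BCS radius at the same level.*

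For scale, the table lists radii at $n=100$ and $\delta=0.05$. The Maurer–Pontil radius is $\sqrt{2\hat\sigma^2\log(2/\delta)/n}+7\log(2/\delta)/(3(n-1))$.

| $\hat v$ | 0 | 0.0099 | 0.0475 | 0.09 | 0.25 |
|---|---|---|---|---|---|
| $k$ | 0 | 1 | 5 | 10 | 50 |
| Maurer–Pontil | 0.087 | 0.114 | 0.146 | 0.169 | 0.223 |
| $B^*$ | 0.030 | 0.037 | 0.052 | 0.064 | 0.086 |

Third, fix $\delta$ and $v\in(0,\frac14]$, and let $z$ be the standard normal $(1-\delta)$-quantile. The known expansion of beta quantiles (see [18]) gives

$$B^*(v)=z\sqrt{\frac vn}+\frac1n\Big(\frac12+\frac{2z^2+1}6\sqrt{1-4v}\Big)+O(n^{-3/2}).$$

Bennett's radius with the true variance is asymptotic to $\sqrt{2\sigma^2\log(1/\delta)/n}$. At $\delta=0.05$, the ratio of our radius to it tends to about $0.67$. So the perfect-information benchmark of BCS can be surpassed.

The expansion also shows that a two-term formula cannot match $B^*$, even with the normal quantile in its leading term. By (4) with $k'=0$, an EBB of the form $z\sqrt{\hat v/n}+C/n$ needs $C\ge n(1-\delta^{1/n})$, which tends to $\log(1/\delta)$. At $\delta=0.05$ this limit is about $3.0$, whereas our coefficient of $1/n$ lies between $0.5$ and $1.57$.

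## 6 Application: Multi-Armed Bandits

Suppose there are $K$ arms with i.i.d. rewards of known widths, and a budget of $T\ge2K$ pulls. Pull each arm twice. Afterwards choose the arm maximising $\hat\mu_j+B_j^*$, where $B_j^*$ is computed from the rewards of arm $j$ at level $\delta=\eta/(2KT)\le1/18$.

The standard upper-confidence-bound argument [2] applies. By Theorem 5 and a union bound, with probability at least $1-\eta$ we have $|\hat\mu_j-\mu_j|\le B_j^*$ for all arms and all sample sizes from $2$ to $T$. On this event, any chosen arm satisfies

$$\max_i\mu_i\le\hat\mu_j+B_j^*\le\mu_j+2B_j^* .$$

An arm is therefore never chosen again once its radius falls below half of its gap to the best arm. By Proposition 8, on every reward sequence our radius reaches this cut-off no later than the BCS radius does.

## 7 Conclusion

At confidence levels of at least $17/18$, the Clopper–Pearson radius of a variance-matched binary sample is valid for all data of known width. It is the smallest ordered EBB at integer counts, and is within a factor $\lceil k\rceil/k$ of every ordered EBB between them. We have not determined the exact optimum between integer counts, or whether the safeguard $u_*$ can be dropped at lower confidence levels.

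## A Proofs

Below, $w=1-u$. The variables $E$ and $G_m$ are independent, with $E$ standard exponential and $G_m$ gamma of shape $m$ and unit scale. We set $G_0=0$.

### A.1 Proofs of the Preliminary Lemmas

*Proof of Lemma 2.* The function $Z(Z-\frac13)-Nuw$ is a convex quadratic in $u$. It is negative at $u=\alpha/N$ and positive at $u=1$. So the tail region is $[u_*,1)$, where $u_*$ is its unique root in $(\alpha/N,1)$.

*Reduction to $\alpha=1$.* Fix $\ell$, and evaluate $u$, $w$, $Z$ and $\tau=Nuw$ at $u_*$. Since $Nw=\ell-Z$, we have $\frac13<Z<\ell$ and

$$\tau=Z(Z-\tfrac13),\qquad u=\frac{Z(Z-\frac13)}{\ell-Z},\qquad\alpha=Z\Big(\frac{Z-\frac13}{w}-1\Big).$$

A larger $Z$ gives a larger $u$ and a larger $\alpha$. Hence $Z$, $u$ and $\tau$ all increase with $\alpha$. Consequently, as $\alpha$ increases,

$$\zeta=\frac Z{\sqrt\tau}\ \text{ decreases},\qquad A=\frac{\sqrt\tau}w\ \text{ increases},\qquad A'=\frac{\ell-Z}{\sqrt\tau}\ \text{ decreases}.$$

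For $\beta\sim\mathrm{Beta}(\alpha,\ell)$, let $T=\sqrt\tau\,(\operatorname{logit}\beta-\operatorname{logit}u)$. Write $\beta(t)$ for the inverse of this transformation, and put $y(t)=N(\beta(t)-u)/\sqrt\tau$. The density of $T$ has logarithmic derivative $-\zeta-y(t)$. Moreover $y(0)=0$ and $y'=(1+y/A)(1-y/A')$. So $y$ is the inverse of the increasing function

$$t(y)=\int_0^y\frac{d\eta}{(1+\eta/A)(1-\eta/A')},\qquad-A<y<A'.$$

Compare two values $\alpha_1<\alpha_2$. The second integrand is larger for $\eta>0$ and smaller for $\eta<0$. Thus $t_2\ge t_1$ on the common domain $(-A_1,A_2')$, which gives $y_2\le y_1$ on $\mathbb R$. Together with $\zeta_2\le\zeta_1$, this shows that the ratio of the second density of $T$ to the first is nondecreasing. Therefore $\mathbb P(T>0)=\mathbb P(\beta>u_*)$ is nondecreasing in $\alpha$.

*The case $\alpha=1$.* Here $\mathbb P(\beta>u)=w^\ell$, so it suffices to verify (3) at $w=18^{-1/\ell}\in[\frac1{18},1)$. At this point

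$$Z=\ell u-w=(\log18)\int_0^1w^\theta\,d\theta-w .$$

This is concave in $w$. It equals $8/9$ at $w=1/18$, and $\log18-1>17/9$ at $w=1$. Hence $Z\ge\frac23+\frac{11}9w$ throughout. Since $Nuw=(Z+1)w$,

$$Z(Z-\tfrac13)-Nuw=Z(Z-\tfrac13-w)-w\ge(\tfrac23+\tfrac{11}9w)(\tfrac13+\tfrac29w)-w\ge\tfrac29(1-w)^2\ge0.\qquad■$$

*Proof of Lemma 3.* Let $Y=wG_{np}-uG_{nq}$, with independent gamma variables. For $0\le\lambda\le1/w$, the probability in question is

$$\mathbb P(wE+Y>0)=\mathbb E\min\{1,e^{Y/w}\}\le\mathbb Ee^{\lambda Y}.$$

The choice $\lambda=(u-p)/(uw)$ gives $(u/p)^{np}(w/q)^{nq}$, where the first factor is $1$ if $p=0$. ■

### A.2 A Proof of Beta Domination

If $p=0$, every $x_j$ is zero and equality holds. Assume $p>0$, and put

$$Z=(n+1)u-np-1,\qquad V=(np+1)w^2+nqu^2=(n+1)uw-Z(1-2u).$$

In this notation, (3) says that $Z>0$ and

$$Z-\frac VZ\ \ge\ \frac{4w-2u}3 .\tag{5}$$

We maximise the tail probability over a compact set of measures, show that a maximiser has two atoms, and then use (5) to locate them.

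**Step 1: a maximiser exists.** Let $\mathcal M$ be the set of positive measures $\nu$ of mass $n$ on $(-\infty,w]$ with

$$\int a\,d\nu=M_1:=n(p-u),\qquad\int a^2\,d\nu\le M_2:=n(pw^2+qu^2).$$

Equivalently, $\nu/n$ has mean $p-u$ and variance at most $pq$. The set $\mathcal M$ is convex. It is weakly compact, because the second-moment bound gives tightness and uniform integrability of $a$.

Let $\tilde\nu$ be $\nu$ plus a unit mass at $w$. Then $\int a\,d\tilde\nu=-Z$ and $\int a^2d\tilde\nu\le V$. In particular $M_1<0$. Define

$$c_\nu(\xi)=\exp\Big(-\int\log(1-i\xi a)\,\tilde\nu(da)\Big).$$

We will use the bound $|\log(1-iy)|\le\min\{|y|,2\sqrt{|y|}\}$ for real $y$.

If $\nu$ has finitely many atoms $a_j$ with masses $m_j$, then $c_\nu$ is the characteristic function of $wE+\sum_ja_jG_{m_j}$. By approximation, $c_\nu$ is in general the characteristic function of a variable $S_\nu$. This variable has mean $-Z$ and variance at most $V$. It has a density, because it contains the independent summand $wE$.

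Put $F(\nu)=\mathbb P(S_\nu>0)$. By the gamma representation of the Dirichlet law, the left side of the lemma is $F(\nu)$ for the measure $\nu\in\mathcal M$ with masses $m_j$ at $x_j-u$. The right side is $F(\nu^*)$, where $\nu^*$ has mass $np$ at $w$ and mass $nq$ at $-u$.

Fourier inversion gives

$$F(\nu)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}c_\nu(\xi)\,\frac{d\xi}\xi .$$

Uniformly on $\mathcal M$, we have $|\operatorname{Im}c_\nu(\xi)|\le(Z+\sqrt V)|\xi|$ and $|c_\nu(\xi)|\le(1+w^2\xi^2)^{-1/2}$. So $F$ is continuous by dominated convergence, and attains its maximum. Fix a maximiser $\nu$, and write $c=c_\nu$ and $S=S_\nu$. It suffices to show that $\nu=\nu^*$.

**Step 2: the first variation.** Since $M_1<0$, the measure $\nu$ gives some mass $\gamma>0$ to a half-line $(-\infty,-\epsilon]$. Thus $|c(\xi)|=O(|\xi|^{-1-\gamma})$. So $c$ is integrable, and $S$ has a bounded continuous density $f$. Define

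$$\varphi(a)=-\frac1\pi\int_0^\infty\operatorname{Im}\big[c(\xi)\log(1-i\xi a)\big]\frac{d\xi}\xi,\qquad\chi(a)=\frac1{2\pi}\int_{\mathbb R}\frac{c(\xi)}{1-i\xi a}\,d\xi .$$

Then $|\varphi(a)|=O(1+|a|)$ and $\varphi'=\chi$. The function $\chi$ is continuous on $\mathbb R$ and continuously differentiable away from $0$. The function $a\chi(a)$ is continuously differentiable everywhere, with

$$(a\chi)'(a)=\frac1{2\pi}\int_{\mathbb R}\frac{c(\xi)}{(1-i\xi a)^2}\,d\xi .$$

Also $\chi(a)=\mathbb Ef(-aE')$ is the density at $0$ of $S+aE'$, where $E'$ is an independent standard exponential. Hence $\chi\ge0$. Since $S$ has negative mean, $f$ is positive somewhere on the negative axis, so $\chi(w)>0$.

For $\nu'\in\mathcal M$, the right derivative of $F((1-\theta)\nu+\theta\nu')$ at $\theta=0$ is $\int\varphi\,d(\nu'-\nu)$. The differentiation is justified because the differentiated integrand is $O(\min\{1,\xi^{-3/2}\})$, uniformly in $\theta$. Therefore $\nu$ maximises $\int\varphi\,d\nu'$ over $\mathcal M$.

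Let $g(y_1,y_2)$ be the supremum of this linear problem when $(M_1,M_2)$ is replaced by $(y_1,y_2)$. The function $g$ is concave, and nondecreasing in $y_2$. It is finite near $(M_1,M_2)$, since $M_1<nw$ and $M_2>M_1^2/n$. So it has a supergradient $(\lambda_1,\lambda_2/2)$ there, with $\lambda_2\ge0$.

Put $\psi(a)=\varphi(a)-\lambda_1a-\lambda_2a^2/2$. For every measure $\nu'$ of mass $n$ on $(-\infty,w]$ with finite second moment,

$$\int\psi\,d\nu'\le g(M_1,M_2)-\lambda_1M_1-\tfrac12\lambda_2M_2\le\int\psi\,d\nu .$$

Taking $\nu'=\nu$ gives

$$\lambda_2\int a^2\,d\tilde\nu=\lambda_2V.\tag{6}$$

Taking $\nu'$ to be a point mass shows that $\Phi=\psi-\frac1n\int\psi\,d\nu$ satisfies

$$\Phi\le0\ \text{ on }(-\infty,w],\qquad\Phi=0\ \text{ on }\operatorname{supp}\nu .$$

Write $r(a)=\Phi'(a)=\chi(a)-\lambda_1-\lambda_2a$. Then $r$ vanishes on $\operatorname{supp}\nu\setminus\{w\}$.

**Step 3: a differential identity.** We have

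$$c'(\xi)=c(\xi)\int\frac{ix}{1-i\xi x}\,\tilde\nu(dx).$$

For $a\ne0$, both $c(\xi)$ and $\xi c(\xi)/(1-i\xi a)$ vanish at $\pm\infty$ and have integrable derivatives. Integrating these derivatives over $\mathbb R$ gives

$$\int x\chi(x)\,\tilde\nu(dx)=0,\qquad(a\chi)'(a)+\int x\,\frac{\chi(a)-\chi(x)}{a-x}\,\tilde\nu(dx)=0,\tag{7}$$

where the quotient means $\chi'(a)$ at $x=a$. Put

$$R=\tilde\nu(\{w\})\,w\,r(w),\qquad\Lambda(a)=\lambda_1-\lambda_2Z+2\lambda_2a+\frac R{w-a}.$$

Substitute $\chi(a)=\lambda_1+\lambda_2a+r(a)$ into (7). By (6), the first identity becomes

$$\lambda_1Z=\lambda_2V+R.\tag{8}$$

For $a<w$ with $a\ne0$, the second becomes

$$\big(1+\nu(\{a\})\big)\,a\,r'(a)=-\Lambda(a)\qquad\text{if }r(a)=0,\tag{9}$$

$$(ar)'(a)+r(a)\int\frac x{a-x}\,\tilde\nu(dx)=-\Lambda(a)\qquad\text{if }a\notin\operatorname{supp}\nu.\tag{10}$$

**Step 4: the maximiser has two atoms.** The function $Q(a)=a(w-a)\Lambda(a)$ is a polynomial of degree at most three. Its cubic coefficient is $-2\lambda_2$, and $Q(0)=0$ and $Q(w)=wR$. By (9), on $(-\infty,w)$ we have

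$$Q\ge0\ \text{ at local maxima of }\Phi,\qquad Q\le0\ \text{ at local minima of }\Phi.\tag{11}$$

We claim that $\lambda_2>0$. Suppose $\lambda_2=0$, and take a negative point $s\in\operatorname{supp}\nu$. Then $\lambda_1=\chi(s)\ge0$, and $R=\lambda_1Z$ by (8). By (11), $Q(s)=s\lambda_1(w-s+Z)\ge0$, which forces $\lambda_1=R=0$. But then $r(w)=\chi(w)>0$, so $R>0$, a contradiction.

Thus $Q$ is a nonzero cubic. By (6), the variance of $\nu/n$ is exactly $pq$.

Let $\Sigma$ be $\operatorname{supp}\nu$, with $w$ added if $R>0$. Then $Q\ge0$ on $\Sigma$. Below $w$ this is (11). If $w\in\operatorname{supp}\nu$, then $\Phi$ is maximal at the right endpoint, so $r(w)\ge0$ and $Q(w)\ge0$.

Strictly between any two points of $\Sigma$, the function $\Phi$ has a local minimum. This is clear if $\Phi$ vanishes at both points. Otherwise the right point is $w$ and $\Phi'(w)>0$, so just to the left of $w$ the function is below both of its endpoint values.

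If $\Sigma$ had three points, we would obtain five increasing points at which $Q$ is alternately $\ge0$ and $\le0$. The fourth divided difference of $Q$ at these points is zero, and is also a sum of nonnegative terms. So $Q$ would have five roots, which is impossible. Since $\nu$ has positive variance, we conclude that

$$\Sigma=\operatorname{supp}\nu=\{s,s'\},\qquad s<s'\le w,\qquad(p-u-s)(s'-p+u)=pq.\tag{12}$$

**Step 5: the upper atom is $w$.** Suppose $s'<w$. Then $w\notin\Sigma$, so $R\le0$. Also $s'-p+u<q$, so (12) gives $s<-u$.

We first show that $s'>0$. Otherwise $S=wE-Y$, where $Y>0$ is independent of $E$. For $a\le0$ this gives

$$\chi(a)=\frac1w\,\mathbb Ee^{(aE'-Y)/w}=\frac{\mathbb Ee^{-Y/w}}{w-a},$$

which is strictly convex. So $r$ has at most two zeros in $(-\infty,0]$. However, $r$ vanishes at $s$, at $s'$ and, by Rolle's theorem, between them. Hence $s'>0$.

Let $m$ and $m'$ be the masses of $\nu$ at $s$ and $s'$. Multiply (10) by $a-s$ and integrate over $(s,s')$. Since $r(s')=0$, integrating the first term by parts yields

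$$\int_s^{s'}(a-s)\Lambda(a)\,da=\int_s^{s'}r(a)M(a)\,da,$$

where

$$M(a)=a-ms+m's'\,\frac{a-s}{s'-a}+w\,\frac{a-s}{w-a}.$$

The function $M$ is increasing on $(s,s')$ because $s'>0$. We have $\Phi(s)=0$, and $\Phi(a)=O((s'-a)^2)$ near $s'$. A second integration by parts therefore has no boundary terms, and gives

$$\int_s^{s'}(a-s)\Lambda(a)\,da=-\int_s^{s'}\Phi(a)M'(a)\,da\ge0 .$$

On the other hand, (8) and $R\le0$ imply $\Lambda(a)\le\lambda_2(V/Z-Z+2a)$ for $a<w$. The average of $a$ over $(s,s')$ with weight $a-s$ is $(s+2s')/3$. As $\lambda_2>0$, we obtain

$$Z-\frac VZ\le\frac{2s+4s'}3<\frac{4w-2u}3,$$

contradicting (5).

So $s'=w$. Then (12) gives $s=-u$, and the mean constraint gives $\nu=\nu^*$. ■

### A.3 The Remaining Proof

*Proof of Proposition 8.* We first restate the construction of [8] with $D=1$. Suppose the centred data lie in $[a,b]$ with $b-a=1$, and put $d=\max(b,-a)$. For a candidate variance $s\le-ab$, their bound $H_1^n$ on the mean is

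$$J_b(s,t)=\exp\Big(-n\,\mathrm{kl}\Big(\frac{s+bt}{s+b^2},\frac s{s+b^2}\Big)\Big),\qquad0\le t\le b,$$

extended by zero for $t>b$. For $s>\hat\sigma^2$, their bound on the sample variance is the smaller of

$$\exp\Big(-\frac{(n-1)(s-\hat\sigma^2)^2}{2s}\Big)\tag{13}$$

and their $H_3^n$, which is

$$\min_{0\le t\le\sqrt{s-\hat v}}\Big\{J_b(s,t)+J_{-a}(s,t)+\exp\Big(-n\,\mathrm{kl}\Big(\frac{\hat v+t^2}{d^2},\frac s{d^2}\Big)\Big)\Big\}.\tag{14}$$

Given a split $x\in[0,\delta]$, a candidate $s>\hat\sigma^2$ is excluded if this bound is below $\delta-x$. Let $\bar s$ be the largest remaining candidate. The radius is the largest $t\in[0,b]$ with $J_b(\bar s,t)\ge x$. It is then maximised over $(a,b)$ and minimised over $x$.

Let $p=p_{\hat v}$ and $u=u(p)$. By Lemma 2, $u>p$. Take $b=u$, $a=-w$ and $s=uw$, which is the largest candidate for this support. By Lemma 3,

$$J_u(uw,u-p)=e^{-n\,\mathrm{kl}(p,u)}\ge\delta\ge x .$$

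It therefore suffices to show that $s=uw$ is never excluded. Assume $s>\hat\sigma^2$. We show that (13) and (14) are both at least $e^{-n\,\mathrm{kl}(p,u)}$.

For (13), note that $0<s-\hat\sigma^2\le s-\hat v=(u-p)(1-u-p)\le(u-p)w$. Hence

$$\frac{(s-\hat\sigma^2)^2}{2s}\le\frac{(u-p)^2}{2u}\le\int_p^u\frac{\theta-p}{\theta(1-\theta)}\,d\theta=\mathrm{kl}(p,u).$$

For (14), if $t\le u-p$ then the first term alone is large enough. If $t>u-p$, then $t^2\le s-\hat v$ forces $u<\frac12$, so $d=w$. Put $\kappa(\theta)=\theta+(1-\theta)u^2/w^2$. Then

$$\kappa(p)=\frac{\hat v+(u-p)^2}{w^2}\le\frac{\hat v+t^2}{w^2}\le\frac s{w^2}=\kappa(u).$$

So the divergence in the third term is at most $\mathrm{kl}(\kappa(p),\kappa(u))$. By the data-processing inequality, this is at most $\mathrm{kl}(p,u)$. ■
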